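# Minimax rates for current density impedance imaging with PINNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a conductivity of class $C^{s+1}$ in $\mathbb R^d$ can be recovered from $n$ noisy point values of the magnitude of one interior current. We first show that the CDII-PINN loss of Duan, Jiao, Lu and Yang, minimized over norm-constrained networks, has excess risk $O(n^{-2(s+1)/(2(s+1)+d)})$ for all $s\ge1$ and $d\ge2$. We then add a data-driven Tikhonov term. If the voltage has no critical points and $d=2,3$, the resulting networks keep this excess risk and recover the conductivity with mean squared error $O(n^{-2(s+1)/(2s+7)})$. Both rates are matched by lower bounds that hold for every estimator. The analysis extends to higher dimensions, where the conductivity rate is that of regression in dimension $\max\{d,5\}$, provided $s\ge d/2$ and up to a logarithm when $d=5$.

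## 1. Introduction

Current density impedance imaging (CDII) seeks the conductivity $\gamma$ of a body from the magnitude $a=\gamma|\nabla u|$ of the current driven by one boundary voltage. Interior data make this problem far more stable than electrical impedance tomography. It is still ill-posed, because a change of $\gamma$ that is nearly constant on the equipotential surfaces has little effect on $a$.

Nachman, Tamasan and Timonov [15] proved uniqueness by characterizing $u$ as the minimizer of the weighted least gradient functional $\int a|\nabla u|$. Montalto and Stefanov [14] reduced the linearized problem to an operator that is elliptic only along the level sets of $u$, and obtained local Hölder stability. Lopez and Moradifam [10] proved global Hölder stability for $d=2,3$. These results concern deterministic errors.

Jin, Li and Lu [8] minimized a least gradient functional over neural networks and bounded the error in that functional. Duan, Jiao, Lu and Yang [5] introduced CDII-PINNs, in which two networks for $\gamma$ and $u$ are coupled by a physics-informed loss. Their main theorem states that, for $\gamma^\dagger\in C^{s+1}$, $u^\dagger\in H^{s+2}$ and any $\mu>0$, the expected excess risk is
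$$O\Big(n^{-\frac{s-\mu}{7d(4d+s+1)\log^3(d+s+1)}}\Big).\tag{1.1}$$
They leave open the choice of regularization and the error in the conductivity.

Sharper statistical results are known for other equations. Optimal rates for PINNs in linear forward problems appear in [11], and Sobolev regularization of PINNs is studied in [4, 1]. The latter paper also debiases estimates of a finite-dimensional parameter. For coefficient problems such as Darcy's, [16, 17] bound the prediction error of penalized least squares and pass to the coefficient by a stability estimate, while [20] relaxes the PDE constraint to a penalty. We are not aware of a minimax rate for CDII. As Section 5 explains, a prediction bound followed by a stability estimate cannot give the optimal rate for $\gamma$ here.

With $\beta=s+1$, this paper proves the following.

- Under the assumptions of [5] on the ground truth, and with the same loss, we replace (1.1) by $O(n^{-2\beta/(2\beta+d)})$. For $d=2$ and $s=1$ the exponent rises from less than $0.003$ to $2/3$. Our networks are larger than those of [5] and obey different norm constraints (Theorem 4.9).
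- We construct a Tikhonov term for which the same excess risk holds together with $\mathbb E\|\hat\gamma-\gamma^\dagger\|_{L^2}^2=O(n^{-2\beta/(2\beta+\max\{d,5\})})$, with a logarithmic factor when $d=5$. This covers every $s\ge1$ if $d\le3$, and $s\ge d/2$ if $d\ge4$ (Theorem 4.10).
- Neither exponent can be improved by any estimator, even locally around a smooth conductivity (Theorem 4.11).

Section 2 fixes notation and Section 3 describes the method. Section 4 contains the error analysis, which is discussed in Section 5. Section 6 concludes, and the proofs are collected in Section 7.

## 2. Preliminary

### 2.1. Problem formulation

Let $U\subset\subset(0,1)^d$, $d\ge2$, be a domain with $C^\infty$ boundary. For a known voltage $f$, let $u_\gamma$ solve
$$\nabla\cdot(\gamma\nabla u)=0\ \text{ in }U,\qquad u=f\ \text{ on }\partial U.$$
The true conductivity is $\gamma^\dagger$, and we write $u^\dagger=u_{\gamma^\dagger}$ and $a^\dagger=\gamma^\dagger|\nabla u^\dagger|$. We observe
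$$Y_i=a^\dagger(X_i)+\xi_i,\qquad i=1,\dots,n.$$
The $X_i$ are uniform on $U$, and the $\xi_i$ are identically distributed with $\mathbb Ee^{t\xi_i}\le e^{t^2\delta^2/2}$ for all real $t$. We also draw points $\bar X_1,\dots,\bar X_n$ uniformly on $\partial U$. All these variables are independent.

The norm of $L^2(U)$ is $\|\cdot\|$. Where $\nabla u\ne0$, put
$$e_u=\nabla u/|\nabla u|,\qquad \Pi_u=I-e_u\otimes e_u .$$
Thus $\Pi_u\nabla v$ is the gradient of $v$ along the level sets of $u$. For an integer $s\ge1$, set
$$\beta=s+1,\qquad m=\beta+d,\qquad d_*=\max\{d,5\},\qquad h=n^{-1/(2\beta+d)},$$
$$K=\lceil n^{1/(2\beta+d_*)}\rceil\ \ (d\ne5),\qquad K=\lceil (n/\log n)^{1/(2\beta+5)}\rceil\ \ (d=5).$$
Note that $Kh\le2$. Constants $c,C$, and those implied by $\lesssim$ and $\simeq$, may depend on all fixed parameters but not on $n$ or $\gamma^\dagger$. We always take $n$ larger than such a constant.

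### 2.2. Neural networks

Let $\mathcal N=\mathcal N_\varrho(\mathcal D,\mathcal S,\mathcal B)$ consist of the networks $\mathbb R^d\to\mathbb R$ with depth at most $\mathcal D$ and at most $\mathcal S$ nonzero weights, each bounded by $\mathcal B$. The activation $\varrho$ is tanh, sigmoid or softplus. We use only its smoothness and the following special case of [7, Proposition 4.8].

**Lemma 2.1.** *Let $k\ge0$ and $\ell\ge k+2$ be integers. For all sufficiently small $\varepsilon$, each function in the unit ball of $W^{\ell,\infty}((0,1)^d)$ is within $\varepsilon$ in $W^{k,\infty}$ of a network with depth at most $C$ and at most $C\varepsilon^{-d/(\ell-k-1)}$ nonzero weights, each bounded by $C\varepsilon^{-C}$.*

For a fixed constant $\Lambda$, our hypothesis class is $\mathcal F=\mathcal F_\gamma\times\mathcal F_u$, where
$$\begin{aligned}
\mathcal F_\gamma&=\{\gamma\in\mathcal N:\ \|\gamma\|_{L^\infty(U)}+h^d\|\gamma\|_{H^m(U)}\le\Lambda\},\\
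\mathcal F_u&=\{u\in\mathcal N:\ \|u\|_{W^{1,\infty}(U)}+h^d\|u\|_{H^{m+1}(U)}\le\Lambda\}.
\end{aligned}$$
These constraints take the place of the $W^{1,\infty}$ and $W^{2,\infty}$ bounds imposed on the networks in [5].

## 3. Method

The unregularized loss of [5] is
$$L_n(\gamma,u)=\frac1n\sum_{i=1}^n\big(Y_i-\gamma|\nabla u|(X_i)\big)^2+G_n(\gamma,u),$$
$$G_n(\gamma,u)=\frac1n\sum_{i=1}^n\Big(\big(\nabla\cdot(\gamma\nabla u)(X_i)\big)^2+(u-f)(\bar X_i)^2\Big).$$
We minimize
$$L_n^\alpha(\gamma,u)=L_n(\gamma,u)+\alpha\|\gamma-\check\gamma\|^2$$
over $\mathcal F$. For the excess risk alone, $\alpha=0$ suffices. For the conductivity, the reference $\check\gamma$ is essential. We build it from the least gradient principle of [15] and one Newton correction on a fresh half of the sample, in the spirit of one-step estimation [19, Section 5.7].

Let
$$\mathcal U=\{u:\ u|_{\partial U}=f,\ \|u\|_{W^{\beta+1,p}(U)}\le\Lambda'\},\qquad \mathcal U'=\{u\in\mathcal U:\ \min_{\bar U}|\nabla u|\ge\kappa/2\},$$
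with constants $p>d$, $\Lambda'$ and $\kappa$ specified in Section 4. We extend these functions to $\mathbb R^d$ by a fixed extension operator followed by a cutoff. Since $\beta\ge2$, both sets are compact in $C^2$.

**Averages adapted to the level sets.** For $u\in\mathcal U'$ there are $l_0\le C$ diffeomorphisms $\Psi_l$ from $[0,1]^d$ onto sets covering $\bar U$, such that $|D\Psi_l|+|D\Psi_l^{-1}|\le C$ and $u\circ\Psi_l$ depends only on the last coordinate. To obtain them, apply the inverse function theorem to $x\mapsto((x_i)_{i\ne j},u(x))$ at the points of a fine net of $\bar U$, with $j$ maximizing $|\partial_ju|$, and rescale.

For integers $M,F\ge1$, divide $[0,1]^d$ into boxes $Q$ with side $1/M$ in the first $d-1$ directions and $1/F$ in the last. For $v\in H^1_0(U)$, extended by zero, define
$$A_{M,F}v=\Big(|Q|^{-1/2}\int_Qv\circ\Psi_l\Big)_{l,Q}\in\mathbb R^{l_0M^{d-1}F}.$$

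**Algorithm 1.** Split $\{1,\dots,n\}$ into $I_1=\{1,\dots,\lfloor n/2\rfloor\}$ and its complement $I_2$.

1. Using only $I_1$, and the class $\mathcal F$ for that sample size, minimize the unregularized loss to within $1/n$. Let $\tilde a$ be the fitted current magnitude. Let $\mathcal Q[u]$ denote $\tilde a/\max\{|\nabla u|,\kappa\}$, truncated to the a priori range $[\gamma_0,\gamma_1]$ of the conductivity.
2. Choose $\tilde u\in\operatorname{argmin}_{u\in\mathcal U}\sum_{i\in I_1}Y_i|\nabla u(X_i)|$ and put $\tilde\gamma=\mathcal Q[\tilde u]$. If $\tilde u\notin\mathcal U'$, put $\check u=\tilde u$ and go to step 5.
3. Let $b(v,w)=\int_U\tilde\gamma\,\Pi_{\tilde u}\nabla v\cdot\nabla w$, and form $A_{K,K}$ from $\tilde u$. Equip $H_0^1(U)$ with the inner product $b$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the nonzero singular values of $A_{K,K}$, with orthonormal left singular vectors $\mathbf q_k$. Put $t_k=(K\sigma_k)^{-2}$ and solve for $w_k\in H_0^1(U)$:
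$$b(v,w_k)+t_k\int_U\nabla v\cdot\nabla w_k=\mathbf q_k\cdot A_{K,K}v\qquad\text{for all }v\in H^1_0(U).\tag{3.1}$$
4. Compute
$$Z_k=\frac{|U|}{|I_2|}\sum_{i\in I_2}Y_i\,(e_{\tilde u}\cdot\nabla w_k)(X_i),\qquad \check u\in\operatorname*{argmin}_{u\in\mathcal U}\sum_k\big(b(u,w_k)+Z_k\big)^2 .$$
5. Put $\check\gamma=\mathcal Q[\check u]$ and $\alpha=(Kh)^{2\beta}$. Minimize $L_n^\alpha$ over $\mathcal F$ and return $(\hat\gamma,\hat u)$.

Lemma 7.1 shows that $b$ is an inner product for which $A_{K,K}$ is bounded. The minima in steps 2 and 4 exist by compactness. All choices are made measurably.

## 4. Error analysis

As in [5], the expected excess risk is $R(\hat\gamma,\hat u)=\mathbb E\,r(\hat\gamma,\hat u)$, where
$$r(\gamma,u)=\big\|\gamma|\nabla u|-a^\dagger\big\|^2+G(\gamma,u),\qquad G(\gamma,u)=\|\nabla\cdot(\gamma\nabla u)\|^2+\|u-f\|^2_{L^2(\partial U)}.$$
The optimization error is $\Delta_n=\mathbb E[L_n^\alpha(\hat\gamma,\hat u)-\inf_{\mathcal F}L_n^\alpha]$.

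**Assumption 4.1.** We have $0<\gamma_0\le\gamma^\dagger\le\gamma_1$ and $\|\gamma^\dagger\|_{C^{s+1}(\bar U)}+\|u^\dagger\|_{H^{s+2}(U)}+\|u^\dagger\|_{W^{2,\infty}(U)}\le B$.

This is what [5] assumes about the ground truth. The next assumption is used only for the conductivity.

**Assumption 4.2.** The boundary $\partial U$ is connected, $f\in C^\infty(\partial U)$, and $|\nabla u^\dagger|\ge\kappa>0$ on $\bar U$. Either $d\le3$ or $s\ge d/2$.

A connected boundary and a nonvanishing gradient are also assumed in [10]. Put $\nu_0=\max\{d/\beta,\,3/(\beta+1)\}$. The last condition of Assumption 4.2 gives $\nu_0<2$ and
$$\frac1{2+\nu_0}\Big(1+\frac{2\beta}{2\beta+d}\Big)>\frac{\beta+2}{2\beta+d_*}.$$
Indeed, this inequality reduces to $\beta>1$ for $d=2$, to $2\beta^3+3\beta^2>9\beta+9$ for $d=3$, to $\beta^3+\beta^2>7\beta+8$ for $d=4$, and to $s^2>d+1$ for $d\ge5$. We can therefore fix $\omega>0$ and a finite $p>d$ such that
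$$\omega<\frac1{2+\nu_0},\qquad \theta:=\frac{\beta-d/p}{\beta-d/p+d/2}\ge\frac12,\qquad \omega(1+\theta)\ge\frac{\beta+2}{2\beta+d_*}.\tag{4.1}$$
The $L^p$ estimates [6, Chapter 9] for $\Delta u^\dagger+\nabla\log\gamma^\dagger\cdot\nabla u^\dagger=0$ bound $u^\dagger$ uniformly in $W^{\beta+1,p}(U)$. We fix $\Lambda'$ above this bound, so that $u^\dagger\in\mathcal U'$.

For $c>0$, define the statistical error
$$\mathcal E_{\rm sta}(c)=\mathbb E\sup_{(\gamma,u)\in\mathcal F}\Big(c\,r(\gamma,u)-L_n(\gamma,u)+\frac1n\sum_{i=1}^n\xi_i^2\Big).$$

**Lemma 4.3 (Error decomposition).** *Let $\alpha\ge0$, and let $\check\gamma$ depend on the data in any way. For every estimator $(\hat\gamma,\hat u)$ in $\mathcal F$ and every fixed $(\gamma,u)\in\mathcal F$,*
$$cR(\hat\gamma,\hat u)+\alpha\mathbb E\|\hat\gamma-\check\gamma\|^2\le Cr(\gamma,u)+\mathcal E_{\rm sta}(c)+\alpha\mathbb E\|\gamma-\check\gamma\|^2+\Delta_n .$$

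The proof is in Section 7.1. We bound the first three terms on the right in turn.

### 4.1. Approximation error

Approximating $\gamma^\dagger$ and $u^\dagger$ separately at scale $h$ costs one power of $h$ in the PDE residual. We avoid this loss by first passing to a smooth pair that solves the equation exactly.

**Lemma 4.4 (Approximation error).** *Let Assumption 4.1 hold, let $\mu>0$, and let $\Lambda$ be sufficiently large. There is $C_\mu$ such that, whenever*
$$\mathcal D\ge C_\mu,\qquad \mathcal S\ge C_\mu n^{\frac d{2\beta+d}+\mu},\qquad \mathcal B\ge n^{C_\mu},\tag{4.2}$$
*some $(\gamma^\circ,u^\circ)\in\mathcal F$ satisfies $r(\gamma^\circ,u^\circ)+\|\gamma^\circ-\gamma^\dagger\|^2\lesssim h^{2\beta}$.*

The proof is in Section 7.2. From now on $\Lambda$ and the architecture are chosen as in this lemma.

### 4.2. Statistical error

**Lemma 4.5 (Statistical error).** *Under Assumption 4.1 there is $c>0$ such that $\mathcal E_{\rm sta}(c)\lesssim h^{2\beta}$, uniformly in $\mathcal D,\mathcal S,\mathcal B$.*

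The proof, in Section 7.3, uses the fact that the two residuals in $G_n$ are evaluated without noise.

### 4.3. Error of the reference conductivity

In this subsection both assumptions hold. The least gradient step locates the equipotential surfaces.

**Lemma 4.6.** *With probability at least $1-C/n$, we have $\|\Pi_{u^\dagger}\nabla(\tilde u-u^\dagger)\|\le n^{-\omega}$.*

The next lemma is the central estimate. It depends on giving each test function its own regularization parameter $t_k$ in (3.1). Write $\mathcal Wv=(b(v,w_k))_k$.

**Lemma 4.7.** *The following bounds hold uniformly over $\tilde u\in\mathcal U'$ and measurable $\tilde\gamma$ with values in $[\gamma_0,\gamma_1]$.*

1. *For $v\in H_0^1(U)$, $\|v\|\lesssim|\mathcal Wv|+K^{-1}\|\nabla v\|$.*
2. *$\sum_k\|\nabla w_k\|^2\lesssim K^3\sum_{j=1}^Kj^{d-6}$.*
3. *If $w=\sum_kc_kw_k$ and $\sum_kc_k^2=1$, then $\|\Pi_{\tilde u}\nabla w\|\lesssim1$ and $\|\nabla w\|\lesssim K$.*

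These three bounds control the bias, the variance and the nonlinear remainder of the Newton step.

**Lemma 4.8 (Reference error).** *We have $\mathbb E\|\check u-u^\dagger\|^2\lesssim K^{-2\beta-2}$ and $\mathbb E\|\check\gamma-\gamma^\dagger\|^2\lesssim K^{-2\beta}$.*

The proofs are in Section 7.4.

### 4.4. Convergence rate

**Theorem 4.9 (Excess risk).** *Let $d\ge2$ and $s\ge1$, let Assumption 4.1 hold, and choose $\mathcal F$ as in Lemma 4.4. With $\alpha=0$, every estimator in $\mathcal F$ satisfies*
$$R(\hat\gamma,\hat u)\lesssim n^{-\frac{2(s+1)}{2(s+1)+d}}+\Delta_n .$$

This follows by inserting Lemmas 4.4 and 4.5 into Lemma 4.3. Condition (4.2) places no upper limit on the size of the networks.

**Theorem 4.10 (Conductivity).** *Let Assumption 4.2 hold as well, and let $(\hat\gamma,\hat u)$ be given by Algorithm 1 with $\Delta_n\le h^{2\beta}$. Then $R(\hat\gamma,\hat u)\lesssim n^{-\frac{2(s+1)}{2(s+1)+d}}$ and*
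$$\mathbb E\|\hat\gamma-\gamma^\dagger\|^2\lesssim\begin{cases}n^{-\frac{2(s+1)}{2s+7}},&d\le4,\\[2pt] (n/\log n)^{-\frac{2(s+1)}{2s+7}},&d=5,\\[2pt] n^{-\frac{2(s+1)}{2(s+1)+d}},&d\ge6.\end{cases}$$

Indeed, Lemmas 4.4 and 4.8 give $\alpha\mathbb E\|\gamma^\circ-\check\gamma\|^2\lesssim\alpha K^{-2\beta}=h^{2\beta}$. Lemmas 4.3 and 4.5 then give $R\lesssim h^{2\beta}$ and $\mathbb E\|\hat\gamma-\check\gamma\|^2\lesssim K^{-2\beta}$. A second use of Lemma 4.8 proves the theorem.

**Theorem 4.11 (Lower bounds).** *Let $d\ge2$ and $s\ge1$. Let $f$ be smooth and nonconstant, and let $\xi_i\sim N(0,\delta^2)$ with $\delta>0$. Let $\Gamma_*$ be a ball in $C^{s+1}(\bar U)$ about a positive $\gamma_*\in C^\infty(\bar U)$, with radius in $(0,\min\gamma_*)$. Then, with infima over all estimators,*
$$\inf_{\hat a}\sup_{\gamma^\dagger\in\Gamma_*}\mathbb E\|\hat a-a^\dagger\|^2\gtrsim n^{-\frac{2\beta}{2\beta+d}},\qquad \inf_{\hat\gamma}\sup_{\gamma^\dagger\in\Gamma_*}\mathbb E\|\hat\gamma-\gamma^\dagger\|^2\gtrsim n^{-\frac{2\beta}{2\beta+d_*}}.$$

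The proof is in Section 7.5. The first bound also applies to $R$, by taking $\hat a=\hat\gamma|\nabla\hat u|$.

If $\gamma_*$ satisfies the a priori bounds in our assumptions strictly, then so does a small ball about it, because $\gamma\mapsto u_\gamma$ is continuous from $C^{\beta}$ to $W^{\beta+1,p}$. An example is $\gamma_*=1$ with $f=x_d$. Thus Theorem 4.9 is minimax optimal, and so is Theorem 4.10 for $d\ne5$.

## 5. Discussions

**The effective dimension.** The following heuristic is not used in the proofs. At $\gamma=1$ and $u=x_d$, the linearized forward map has symbol $|\zeta'|^2/|\zeta|^2$, where $\zeta'$ is the frequency along the level sets. The boundary condition enforces $|\zeta'|\gtrsim1$. Inverting up to frequency $K$ therefore costs a variance of order
$$\frac1n\sum_{|\zeta|\le K,\ |\zeta'|\ge1}\frac{|\zeta|^4}{|\zeta'|^4}\simeq\frac{K^5}n\sum_{j\le K}j^{d-6}.$$
For $d\le4$ the layered modes $|\zeta'|\simeq1$ dominate. Balancing against the squared bias $K^{-2\beta}$ then gives a rate independent of $d$.

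**Why stability estimates do not suffice.** For every large $N$, Section 7.5 constructs conductivities in $\Gamma_*$ that are $cN^{-\beta}$ apart while their data are $O(N^{-\beta-2})$ apart. Hence accuracy $h^\beta$ in $a$ cannot by itself guarantee a squared error in $\gamma$ of smaller order than
$$h^{2\beta^2/(\beta+2)}=n^{-2\beta/(2\beta+d+4+2d/\beta)}.$$
This is polynomially slower than Theorem 4.10. For $d=3$ and $s=1$ it is $n^{-2/7}$, against $n^{-4/9}$.

## 6. Conclusions

CDII-PINNs with scaled Sobolev constraints attain the minimax excess risk. With a Tikhonov term centered at a corrected least gradient reconstruction, they also attain the minimax rate for the conductivity. In dimensions two and three this holds for every integer $s\ge1$, without logarithmic losses.

We have not settled the logarithm for $d=5$, or the conductivity rate for $d\ge4$ and $s<d/2$. As in [5], the results concern approximate minimizers, and we make no claim about the convergence of a training algorithm.

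## 7. Proofs

### 7.1. The proof of the error decomposition

Put $\bar L_n=L_n-\frac1n\sum_i\xi_i^2$. By definition, $cR(\hat\gamma,\hat u)\le\mathbb E\bar L_n(\hat\gamma,\hat u)+\mathcal E_{\rm sta}(c)$ and
$$\mathbb E\big[\bar L_n(\hat\gamma,\hat u)+\alpha\|\hat\gamma-\check\gamma\|^2\big]\le\mathbb E\big[\bar L_n(\gamma,u)+\alpha\|\gamma-\check\gamma\|^2\big]+\Delta_n.$$
The noise is centered, so $\mathbb E\bar L_n(\gamma,u)\le Cr(\gamma,u)$ for a fixed pair. This proves Lemma 4.3. ∎

### 7.2. The proof of the approximation error bound

*Step 1: smoothing.* Extend $\gamma^\dagger$ and $u^\dagger$ by Stein's operator. Convolve them at scale $h$ with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,\beta$ vanish. The results $\gamma_h$ and $y_h$ satisfy, for every $k\ge0$,
$$\|\gamma_h-\gamma^\dagger\|_{L^\infty}+\|y_h-u^\dagger\|_{H^1}\lesssim h^\beta,\qquad \|\gamma_h\|_{W^{k,\infty}}+\|y_h\|_{H^{k+1}}\lesssim h^{-(k-\beta)_+},\tag{7.1}$$
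and $\|y_h\|_{W^{2,\infty}}\lesssim1$. In particular $\gamma_h\ge\gamma_0/2$ on $U$. Since $k\mapsto(k-\beta)_+$ is superadditive, the chain rule shows that $\log\gamma_h$ obeys the same $W^{k,\infty}$ bounds as $\gamma_h$.

*Step 2: an exact solution.* Let $u_h$ solve $\nabla\cdot(\gamma_h\nabla u_h)=0$ with $u_h=y_h$ on $\partial U$. Then
$$\int_U\gamma_h|\nabla(u_h-y_h)|^2=\int_U(\gamma^\dagger\nabla u^\dagger-\gamma_h\nabla y_h)\cdot\nabla(u_h-y_h),$$
so $\|u_h-u^\dagger\|_{H^1}\lesssim h^\beta$.

We have $\Delta u_h=-\nabla\log\gamma_h\cdot\nabla u_h$, and the drift is uniformly bounded. The maximum principle and the $W^{2,2d}$ estimate give $\|u_h\|_{W^{1,\infty}}\lesssim1$. For $k\ge1$, regularity for the Laplacian and the Leibniz rule give
$$\|u_h\|_{H^{k+1}}\lesssim\|y_h\|_{H^{k+1}}+\sum_{j=1}^k\|\log\gamma_h\|_{W^{j,\infty}}\|u_h\|_{H^{k-j+1}}.$$
By induction and superadditivity, $\|u_h\|_{H^{k+1}}\lesssim h^{-(k-\beta)_+}$ for all $k$.

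*Step 3: networks.* For $\ell\ge m+3$, both $\gamma_h$ and $u_h$ have extensions to $(0,1)^d$ with $W^{\ell,\infty}$ norm $O(h^{\beta-\ell-d})$. Lemma 2.1 with $k=m+1$ and $\varepsilon=ch^{\ell+d}$ yields networks with
$$\|\gamma^\circ-\gamma_h\|_{W^{m+1,\infty}(U)}+\|u^\circ-u_h\|_{W^{m+1,\infty}(U)}\le h^\beta$$
and $O(h^{-d(\ell+d)/(\ell-m-2)})$ nonzero weights of polynomial size. For large $\ell$ they fit within (4.2).

Since $m-\beta=d$, the pair lies in $\mathcal F$ once $\Lambda$ is large. Its PDE residual equals $\nabla\cdot(\gamma^\circ\nabla u^\circ-\gamma_h\nabla u_h)$, which is $O(h^\beta)$ in $L^2$. The other terms of $r$ are controlled by the trace theorem and $\|\gamma^\circ-\gamma^\dagger\|_{L^\infty}+\|u^\circ-u^\dagger\|_{H^1}\lesssim h^\beta$. ∎

### 7.3. The proof of the statistical error bound

*Step 1: the data term.* The class $\mathcal G=\{\gamma|\nabla u|-a^\dagger:(\gamma,u)\in\mathcal F\}$ is uniformly bounded. The unit ball of $H^m(U)$ has $L^\infty$ metric entropy $O(\varepsilon^{-d/m})$ [3]. Hence, for $j\ge0$, there are $2^{-j}h^\beta$-nets $\mathcal G_j\subset\mathcal G$ in $L^\infty$ with $\log|\mathcal G_j|\lesssim h^{-d}2^{jd/m}$. Let $g_j$ be a point of $\mathcal G_j$ nearest to $g$.

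Put $\ell_g=g(X)^2-2\xi g(X)$. Write $\mathsf P$ and $\mathsf P_n$ for the population and sample means. Since $|\ell_g-\ell_{g'}|\lesssim(1+|\xi|)\|g-g'\|_{L^\infty}$, the sub-Gaussian maximal inequality along the chain $(g_j)$ gives
$$\mathbb E\sup_g|(\mathsf P_n-\mathsf P)(\ell_g-\ell_{g_0})|\lesssim\sum_{j\ge0}2^{-j}h^\beta\Big(\frac{h^{-d}2^{jd/m}}n\Big)^{1/2}\lesssim h^{2\beta}.$$

Fix $\lambda>0$ with $\lambda\delta^2\le1/8$ and $\lambda g^2\le1/2$ for all $g\in\mathcal G$. Then
$$\mathbb E[e^{-\lambda\ell_g}\mid X]\le e^{-3\lambda g(X)^2/4}\le1-\lambda g(X)^2/2.$$
Thus $\mathbb E\exp\big(n\lambda(\frac12\mathsf Pg^2-\mathsf P_n\ell_g)\big)\le1$, and so
$$\mathbb E\max_{g\in\mathcal G_0}\big(\tfrac12\mathsf Pg^2-\mathsf P_n\ell_g\big)\le\frac{\log|\mathcal G_0|}{n\lambda}\lesssim h^{2\beta}.$$
Now $\mathsf P_n\ell_g=\mathsf P_n\ell_{g_0}+\mathsf Pg^2-\mathsf Pg_0^2+(\mathsf P_n-\mathsf P)(\ell_g-\ell_{g_0})$ and $\mathsf Pg_0^2\le\frac32\mathsf Pg^2+3h^{2\beta}$. It follows that
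$$\mathbb E\sup_{g\in\mathcal G}\big(\tfrac14\mathsf Pg^2-\mathsf P_n\ell_g\big)\lesssim h^{2\beta}.\tag{7.2}$$

*Step 2: a sampling inequality* (compare [12]). Let $\Omega$ be $U$ or $\partial U$, of dimension $d'$. Let $\|q\|_n^2$ be the mean of $q^2$ over the sample points in $\Omega$. Put $k=m-1>d$ and $\eta=h^{m/k}$, so that $n\eta^d=h^{-2\beta+d/k}\ge h^{-1}$.

Cover $\Omega$, with bounded overlap, by balls $O_l$ of radius $\eta$ centered in $\Omega$, using geodesic balls on $\partial U$. By Chernoff's bound, each ball contains at least $cn\eta^{d'}$ sample points, outside an event of probability at most $C\eta^{-d}e^{-c/h}$. Outside that event, the scaled Sobolev bound for the oscillation of $q\in H^k(\Omega)$ gives
$$\int_{O_l\cap\Omega}q^2\lesssim\frac1n\sum_{\text{sample points }x\in O_l}q(x)^2+\sum_{j=1}^k\eta^{2j}\|D^jq\|^2_{L^2(O_l)}.$$
If $\Omega=U$, the last term refers to the Stein extension of $q$. Sum over $l$, and absorb the intermediate derivatives using $\eta^{2j}\|q\|_{H^j}^2\le\epsilon\|q\|_{L^2}^2+C_\epsilon\eta^{2k}\|q\|^2_{H^k}$. We obtain
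$$\|q\|^2_{L^2(\Omega)}\lesssim\|q\|_n^2+h^{2m}\|q\|^2_{H^{m-1}(\Omega)}\qquad\text{for all }q\in H^{m-1}(\Omega).\tag{7.3}$$

*Step 3: the residuals.* The product inequality $\|vw\|_{H^m}\lesssim\|v\|_{L^\infty}\|w\|_{H^m}+\|w\|_{L^\infty}\|v\|_{H^m}$ and (7.1) show that, on $\mathcal F$,
$$\|\nabla\cdot(\gamma\nabla u)\|_{H^{m-1}(U)}+\|u-y_h\|_{H^{m-1}(\partial U)}\lesssim h^{-d}.$$
Applying (7.3) to these two functions gives
$$G(\gamma,u)\lesssim G_n(\gamma,u)+h^{2\beta}+\|f-y_h\|_n^2+\|f-y_h\|_{L^2(\partial U)}^2 .$$
The last two terms have expectation $O(h^{2\beta})$. On the exceptional events $G\lesssim h^{-2d}$, which contributes $o(h^{2\beta})$. Hence $\mathbb E\sup_{\mathcal F}(cG-G_n)\lesssim h^{2\beta}$ for small $c$. Together with (7.2), this proves Lemma 4.5. ∎

### 7.4. The proof of the reference error bound

We often use interpolation and Young's inequality in the form
$$\|\nabla v\|\lesssim\|v\|^{\frac\beta{\beta+1}}\|v\|_{H^{\beta+1}}^{\frac1{\beta+1}},\qquad \|\nabla(u-u^\dagger)\|\le\lambda\|u-u^\dagger\|+C\lambda^{-\beta}\quad(u\in\mathcal U,\ \lambda>0).\tag{7.4}$$
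The definition of $\mathcal Q$ gives
$$\|\mathcal Q[u]-\gamma^\dagger\|\lesssim\|\tilde a-a^\dagger\|+\|\nabla(u-u^\dagger)\|.\tag{7.5}$$
The first inequality in the next lemma is a uniform $L^2$ form of the integration along level sets used in [14, 10].

**Lemma 7.1.** *Uniformly in $u\in\mathcal U'$, $v\in H_0^1(U)$ and integers $M,F\ge1$,*
$$\|v\|\lesssim\|\Pi_u\nabla v\|,\tag{7.6}$$
$$|A_{M,F}v|\lesssim\|v\|\lesssim|A_{M,F}v|+M^{-1}\|\Pi_u\nabla v\|+F^{-1}\|\nabla v\|,\tag{7.7}$$
$$|A_{K,K}v|\le|A_{M,K}v|+CM^{-1}\|\Pi_u\nabla v\|.\tag{7.8}$$

*Proof.* Fix $(u,x)\in\mathcal U'\times\bar U$. Let $\Sigma$ be the component through $x$ of the hypersurface $\{y\in\mathbb R^d:u(y)=u(x),\ \nabla u(y)\ne0\}$.

Suppose $\Sigma\subset\bar U$. Then $\Sigma$ is compact, and by the Jordan–Brouwer theorem it encloses a bounded open set. This set lies in $\bar U$, because $\mathbb R^d\setminus\bar U$ is connected. Since $u$ is constant on its boundary, it contains a critical point of $u$, a contradiction. So a $C^1$ path $y:[0,1]\to\Sigma$ leads from $x$ to a point outside $\bar U$.

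Put $T_u=|\nabla u|^2I-\nabla u\otimes\nabla u$. The path solves $\dot y=T_u(y)\zeta(\tau)$ with the continuous control $\zeta=\dot y/|\nabla u(y)|^2$. For fixed $\zeta$, the condition $y(1)\notin\bar U$ is open in $(u,x)$. By compactness, finitely many controls $\zeta_i$ serve all pairs $(u,x)$. Their flows $\Phi^i_\tau$ have Jacobians bounded above and below uniformly in $u$, since $T_u$ is bounded in $C^1$. For $v\in C_c^\infty(U)$,
$$|v(x)|\lesssim\sum_i\int_0^1|T_u\nabla v|(\Phi_\tau^i(x))\,d\tau .$$
Taking $L^2$ norms and using density proves (7.6).

Let $v_l=v\circ\Psi_l$. Let $E_M'$ and $E_F$ be the box averages in the first $d-1$ variables and in the last variable, respectively. They are commuting orthogonal projections of $L^2([0,1]^d)$, and $|A_{M,F}v|^2=\sum_l\|E_M'E_Fv_l\|_{L^2}^2$. The first $d-1$ coordinate directions of $\Psi_l$ are tangent to level sets. Poincaré's inequality on boxes therefore gives
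$$\|(I-E_M')v_l\|_{L^2}\lesssim M^{-1}\|\Pi_u\nabla v\|,\qquad\|(I-E_F)v_l\|_{L^2}\lesssim F^{-1}\|\nabla v\|.$$
Now (7.7) follows from $I=E_M'E_F+E_F(I-E_M')+(I-E_F)$. Inequality (7.8) follows from
$$\|E_K'E_Kv_l\|_{L^2}\le\|E_Kv_l\|_{L^2}\le\|E_M'E_Kv_l\|_{L^2}+\|(I-E_M')v_l\|_{L^2}.\qquad∎$$

**Proof of Lemma 4.6.** Write $e^\dagger=e_{u^\dagger}$ and $\Pi^\dagger=\Pi_{u^\dagger}$.

*Step 1: growth of the functional.* The field $a^\dagger e^\dagger$ is divergence free. Hence, for $u\in\mathcal U$,
$$\int_Ua^\dagger(|\nabla u|-|\nabla u^\dagger|)=\int_Ua^\dagger(|\nabla u|-e^\dagger\cdot\nabla u)\ge c\|\Pi^\dagger\nabla(u-u^\dagger)\|^2.\tag{7.9}$$
The last step uses $2|z|(|z|-e^\dagger\cdot z)\ge|\Pi^\dagger z|^2$ and the uniform bound on $\nabla u$.

*Step 2: a Hilbert–Schmidt bound.* Choose $\nu\in(\nu_0,2)$ with $\omega<1/(2+\nu)$. For $\rho>0$, let $\mathbb H_\rho$ be $H^{\beta+1}\cap H_0^1$ with squared norm $\|v\|_{H^{\beta+1}}^2+\rho^{-2}\|\Pi^\dagger\nabla v\|^2$. We claim that
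$$\|\nabla:\mathbb H_\rho\to L^2\|_{\rm HS}^2\lesssim\rho^{2-\nu}.\tag{7.10}$$
This operator is compact and has norm at most one. For $0<\tau\le1$, let $V_\tau$ be the span of its singular vectors with singular value above $\tau$. On $V_\tau$ we have $\|v\|_{\mathbb H_\rho}\le\|\nabla v\|/\tau$, so (7.4) gives
$$\|\nabla v\|\lesssim\tau^{-1/\beta}\|v\|,\qquad\|\Pi^\dagger\nabla v\|\lesssim\tau^{-1/\beta}\min\{1,\rho/\tau\}\|v\|.$$
If $V_\tau\ne\{0\}$, then (7.6) forces $\tau^{-1/\beta}\min\{1,\rho/\tau\}\gtrsim1$. In particular $\tau\le C\rho^{\beta/(\beta+1)}$.

In that case, choose integers $F\simeq\tau^{-1/\beta}$ and $M\simeq\tau^{-1/\beta}\min\{1,\rho/\tau\}$ with large implied constants. By (7.7), $A_{M,F}$ is injective on $V_\tau$. Thus
$$\tau^2\dim V_\tau\lesssim\tau^{2-d/\beta}\min\{1,\rho/\tau\}^{d-1}.$$
The squared Hilbert–Schmidt norm is $2\int_0^1\tau\dim V_\tau\,d\tau$. It is bounded because $d/\beta<2$, which settles $\rho\ge1$.

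For $\rho<1$, the range $\tau\le\rho$ contributes $O(\rho^{2-d/\beta})$. On $[\rho,C\rho^{\beta/(\beta+1)}]$ the bound on $\tau^2\dim V_\tau$ is monotone, with endpoint values of order $\rho^{2-d/\beta}$ and $\rho^{2-3/(\beta+1)}$. This range contributes $O(\rho^{2-\nu_0}\log(2/\rho))$, and (7.10) follows.

*Step 3: fluctuations.* Let $\Xi(\rho)$ be the supremum of
$$\big|(\mathsf P_{I_1}-\mathsf P)\,Y(|\nabla u|-|\nabla u^\dagger|)(X)\big|$$
over $u\in\mathcal U$ with $\|\Pi^\dagger\nabla(u-u^\dagger)\|\le\rho$, where $\mathsf P_{I_1}$ is the mean over $I_1$. For these $u$ we have $\|u-u^\dagger\|_{\mathbb H_\rho}\le C$.

For an orthonormal basis $(v_l)$ of $\mathbb H_\rho$, put $\mathsf k=\sum_l|\nabla v_l|^2$. Then $\int_U\mathsf k\lesssim\rho^{2-\nu}$ by (7.10). Also $\mathsf k\le C$ by Sobolev embedding, since $\beta>d/2$.

We use Maurer's contraction inequality [13]: for $1$-Lipschitz maps $\phi_i:\mathbb R^d\to\mathbb R$ and independent Rademacher signs,
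$$\mathbb E\sup_z\sum_i\varepsilon_i\phi_i(z_i)\le\sqrt2\,\mathbb E\sup_z\sum_{i,j}\varepsilon_{ij}z_{ij}.$$
Our class contains the zero function, so absolute values cost only a factor two. Conditionally on the data,
$$\mathbb E_\varepsilon\sup_u\Big|\sum_{i\in I_1}\varepsilon_iY_i(|\nabla u|-|\nabla u^\dagger|)(X_i)\Big|\lesssim\mathbb E_\varepsilon\sup_{\|v\|_{\mathbb H_\rho}\le1}\sum_{i,j}\varepsilon_{ij}Y_i\partial_jv(X_i)\le\Big(\sum_{i\in I_1}Y_i^2\mathsf k(X_i)\Big)^{1/2}.$$
By Kahane's inequality [9], every conditional moment of the supremum obeys the same bound up to a constant. For $q\ge2$, Rosenthal's inequality and $\mathsf k\le C$ give
$$\mathbb E\Big(\sum_iY_i^2\mathsf k(X_i)\Big)^{q/2}\lesssim(1+n\rho^{2-\nu})^{q/2}.$$
Symmetrization therefore yields $(\mathbb E\,\Xi(\rho)^q)^{1/q}\le C_q(n^{-1/2}\rho^{1-\nu/2}+n^{-1})$.

*Step 4: peeling.* If $\|\Pi^\dagger\nabla(\tilde u-u^\dagger)\|\in(\rho/2,\rho]$, then (7.9) and the minimality of $\tilde u$ give $\Xi(\rho)\ge c\rho^2$. Apply Markov's inequality and sum over $\rho=2^jn^{-\omega}$, $j\ge1$. The failure probability is at most
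$$C_q\big(n^{-1/2+\omega(1+\nu/2)}+n^{-1+2\omega}\big)^q .$$
Both exponents are negative, so this is $O(1/n)$ for large $q$. ∎

**Proof of Lemma 4.7.** Let $\mathbb V$ be $H_0^1(U)$ with inner product $\langle v,w\rangle=\int_U\nabla v\cdot\nabla w$. Write $b(v,w)=\langle Sv,w\rangle$. The operator $S$ is bounded, self-adjoint and nonnegative, and it is injective by (7.6). So $S^{1/2}$ is an isometry from $(H_0^1,b)$ onto a dense subspace of $\mathbb V$.

By (7.6) and (7.7), $A_{M,K}=\Theta_MS^{1/2}$ with $\|\Theta_M\|\le C$. The $\sigma_k$ are the singular values of $\Theta_K$, and $\Theta_K^*\mathbf q_k=\sigma_kg_k$ with $g_k$ orthonormal in $\mathbb V$. Equation (3.1) becomes
$$w_k=\sigma_k(S+t_k)^{-1}S^{1/2}g_k.\tag{7.11}$$

*Assertion 2.* By (7.8) and density, $|\Theta_Ky|\le|\Theta_My|+CM^{-1}\|y\|_{\mathbb V}$ for all $y\in\mathbb V$. The min–max principle gives $\sigma_k\le C/M$ for $k>l_0M^{d-1}K$. There are at most $l_0K^d$ singular values, and $\sigma_1\le C$. Hence
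$$\sum_k\sigma_k^4\lesssim K\sum_{M=1}^KM^{d-6}.$$
By (7.11), $\|\nabla w_k\|^2\le\sigma_k^2/(4t_k)=K^2\sigma_k^4/4$, which proves the assertion.

*Assertion 1.* We use a semigroup argument for the operator arithmetic–geometric mean inequality (compare [2]). Since $\sigma_kt_k=K^{-1}t_k^{1/2}$, for $v\in\mathbb V$ and $\mathbf c=(c_k)$ we have
$$\Big\langle v,\sum_kc_kt_kw_k\Big\rangle=\frac1K\int_0^\infty\Big\langle S^{1/2}e^{-\tau S}v,\ \sum_kc_kt_k^{1/2}e^{-\tau t_k}g_k\Big\rangle\,d\tau .$$
The two factors have squared $L^2(d\tau;\mathbb V)$ norms $\frac12\|v\|_{\mathbb V}^2$ and $\frac12|\mathbf c|^2$. Therefore
$$\Big\|\sum_kc_kt_kw_k\Big\|_{\mathbb V}\le\frac{|\mathbf c|}{2K}.\tag{7.12}$$
The $\mathbf q_k$ span the range of $A_{K,K}$. So (3.1) and (7.12) give $|A_{K,K}v|\le|\mathcal Wv|+\|\nabla v\|/(2K)$. Now apply (7.7) with $M=F=K$.

*Assertion 3.* Inequality (7.12), applied to the coefficients $c_k/t_k$, gives $\|\nabla w\|\le1/(2Kt_1)=K\sigma_1^2/2$.

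For the tangential gradient, put $H(t)=t^{-1/2}S(S+t)^{-1}$. Then $S^{1/2}w_k=K^{-1}H(t_k)g_k$ and $\|H'(t)\|\le t^{-3/2}$. Hence
$$b(w,w)^{1/2}=\frac1K\Big\|\int_{t_1}^\infty H'(t)\sum_{k:\,t_k\le t}c_kg_k\,dt\Big\|_{\mathbb V}\le\frac2{K\sqrt{t_1}}=2\sigma_1\le C.\qquad∎$$

**Proof of Lemma 4.8.** Put $\epsilon=n^{-\omega}$. From (4.1) and $\beta\ge2$,
$$\epsilon^{1+\theta}\lesssim K^{-\beta-2},\qquad\epsilon^\theta\lesssim K^{-1}.\tag{7.13}$$
Let $\mathcal A$ be the event of Lemma 4.6, which depends only on the first half of the sample. Its complement contributes $O(1/n)=O(K^{-2\beta-2})$ to $\mathbb E\|\check u-u^\dagger\|^2$, so we work on $\mathcal A$.

*Step 1: the estimated level sets.* Let $g=\Pi^\dagger\nabla(\tilde u-u^\dagger)$. It is bounded in $W^{\beta,p}$, and $\|g\|\le\epsilon$. The Gagliardo–Nirenberg inequality gives $\|g\|_{L^\infty}\lesssim\epsilon^\theta$.

By (7.6), $\|\tilde u-u^\dagger\|\lesssim\epsilon$, so interpolation makes $\|\tilde u-u^\dagger\|_{C^1}$ uniformly small. Thus $\tilde u\in\mathcal U'$ and $e_{\tilde u}\cdot e^\dagger\ge0$. The sine of the angle between $e_{\tilde u}$ and $e^\dagger$ is $|g|/|\nabla\tilde u|$. Consequently
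$$|e_{\tilde u}-e^\dagger|+|\Pi_{\tilde u}\nabla u^\dagger|\lesssim|g|.$$
Moreover, (7.4) and (7.5) give $\|\tilde\gamma-\gamma^\dagger\|\lesssim\|\tilde a-a^\dagger\|+K\epsilon+K^{-\beta}$.

*Step 2: the nonlinear remainder.* The field
$$\gamma^\dagger\nabla u^\dagger=\gamma^\dagger\Pi_{\tilde u}\nabla u^\dagger+a^\dagger(e_{\tilde u}\cdot e^\dagger)e_{\tilde u}$$
is divergence free. For $w\in H_0^1(U)$ this yields the exact identity
$$b(u^\dagger,w)+\int_Ua^\dagger e_{\tilde u}\cdot\nabla w=\int_U(\tilde\gamma-\gamma^\dagger)\,\Pi_{\tilde u}\nabla u^\dagger\cdot\Pi_{\tilde u}\nabla w+\frac12\int_Ua^\dagger|e_{\tilde u}-e^\dagger|^2\,e_{\tilde u}\cdot\nabla w .$$
Let $Z=(Z_k)_k$, and let $\mathbf m$ be the mean of $\mathcal Wu^\dagger+Z$ conditionally on the first half of the sample. For $w=\sum_kc_kw_k$, the left side above is $\mathbf c\cdot\mathbf m$. Step 1 and Lemma 4.7(3) give
$$|\mathbf m|\lesssim\big(\|\tilde a-a^\dagger\|+K^{-\beta}\big)\epsilon^\theta+K\epsilon^{1+\theta}.$$
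Theorem 4.9 gives $\mathbb E\|\tilde a-a^\dagger\|^2\lesssim h^{2\beta}\lesssim K^{-2\beta}$. By (7.13), $\mathbb E[1_{\mathcal A}|\mathbf m|^2]\lesssim K^{-2\beta-2}$.

*Step 3: the variance.* The second half of the sample is independent of $\tilde u$ and the $w_k$. By Lemma 4.7(2) and the definition of $K$, the conditional variances of the $Z_k$ sum to at most
$$\frac Cn\sum_k\|\nabla w_k\|^2\lesssim\frac{K^3}n\sum_{j=1}^Kj^{d-6}\lesssim K^{-2\beta-2}.$$
Hence $\mathbb E[1_{\mathcal A}|\mathcal Wu^\dagger+Z|^2]\lesssim K^{-2\beta-2}$.

*Step 4: conclusion.* Put $z=\check u-u^\dagger\in H_0^1(U)$. The minimality of $\check u$ gives $|\mathcal Wz|\le2|\mathcal Wu^\dagger+Z|$. Apply Lemma 4.7(1), and then (7.4) with $\lambda$ a small multiple of $K$, to obtain
$$\|z\|\le C|\mathcal Wz|+\tfrac12\|z\|+CK^{-\beta-1}.$$
Thus $\mathbb E\|z\|^2\lesssim K^{-2\beta-2}$. By (7.4) with $\lambda=K$, $\mathbb E\|\nabla z\|^2\lesssim K^{-2\beta}$. The bound for $\check\gamma$ follows from (7.5). ∎

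### 7.5. The proof of the lower bounds

Write $u_*=u_{\gamma_*}$, $a_*=\gamma_*|\nabla u_*|$ and $\Pi_*=\Pi_{u_*}$. Choose a ball $D\subset\subset U$ on whose closure $\nabla u_*\ne0$. We use families $\gamma_\vartheta=\gamma_*(1+\rho_\vartheta)$, indexed by $\vartheta\in\{0,1\}^N$, with $\rho_0=0$, voltages $u_\vartheta$ and data $a_\vartheta$.

By the Varshamov–Gilbert bound [18, Lemma 2.9], we may restrict to zero and at least $2^{N/8}$ further indices, with mutual Hamming distances at least $N/8$. The Kullback–Leibler divergence of the sample under $\gamma_\vartheta$ from that under $\gamma_*$ is $n\|a_\vartheta-a_*\|^2/(2\delta^2|U|)$. If this is at most $C\epsilon^2N$ with $\epsilon$ sufficiently small, then [18, Theorem 2.5] bounds the minimax squared error below by a constant times the squared separation of the family.

*Step 1: layered perturbations.* Let $N=\lceil n^{1/(2\beta+5)}\rceil$. Take $D'\subset\subset D$ that is a box in local coordinates whose last coordinate is $u_*\in(\tau_0,\tau_1)$. Take $\chi\in C_c^\infty(D)$ equal to one on $D'$, and a nonzero $\varphi\in C_c^\infty(0,1)$. Set
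$$\Phi(t)=\epsilon N^{-\beta-2}\sum_{k=1}^N\vartheta_k\,\varphi\Big(N\frac{t-\tau_0}{\tau_1-\tau_0}-k+1\Big),\qquad z=\chi\,\Phi'(u_*),\qquad\rho_\vartheta=-\frac{\nabla u_*\cdot\nabla z}{|\nabla u_*|^2},$$
with $\rho_\vartheta=0$ outside $D$.

Then $\|\rho_\vartheta\|_{C^\beta}\lesssim\epsilon$, so $\gamma_\vartheta\in\Gamma_*$ for small $\epsilon$. Also $|\rho_\vartheta|+|\nabla z|\lesssim\epsilon N^{-\beta}$. On $D'$ we have $\rho_\vartheta=-\Phi''(u_*)$, so the conductivities are $c\epsilon N^{-\beta}$-separated in $L^2$.

By the definition of $\rho_\vartheta$,
$$\gamma_\vartheta\nabla(u_*+z)=\gamma_*\big(\nabla u_*+\Pi_*\nabla z+\rho_\vartheta\nabla z\big).\tag{7.14}$$
The first two vectors in the parentheses are orthogonal. So the length of (7.14) is $a_*+O(\epsilon^2N^{-2\beta})$.

Next, $\Pi_*\nabla u_*=0$ gives
$$\nabla\cdot(\gamma_*\Pi_*\nabla z)=\Phi'(u_*)\,\nabla\cdot(\gamma_*\Pi_*\nabla\chi)=V\cdot\nabla\big[\Phi(u_*)\big],$$
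where $V=\nabla\cdot(\gamma_*\Pi_*\nabla\chi)\,\nabla u_*/|\nabla u_*|^2$ is a fixed smooth field supported in $D$. Integration by parts bounds the $H^{-1}$ norm of this expression by $C\|\Phi\|_{L^\infty}\lesssim\epsilon N^{-\beta-2}$.

Since $2\beta\ge\beta+2$, the divergence of (7.14) is $O(\epsilon N^{-\beta-2})$ in $H^{-1}$. The energy estimate gives $\|u_\vartheta-u_*-z\|_{H^1}\lesssim\epsilon N^{-\beta-2}$, and therefore
$$\|a_\vartheta-a_*\|\lesssim\epsilon N^{-\beta-2}.$$
The Kullback–Leibler divergences are $O(\epsilon^2nN^{-2\beta-4})=O(\epsilon^2N)$. This proves the lower bound $cn^{-2\beta/(2\beta+5)}$ for the conductivity.

*Step 2: isotropic perturbations.* Take $N\simeq h^{-d}$ disjoint cubes $x_k+h(0,1)^d$ in $D$ and a nonzero $\varphi\in C_c^\infty((0,1)^d)$. Set
$$\rho_\vartheta(x)=\epsilon h^\beta\sum_k\vartheta_k\,\varphi\big((x-x_k)/h\big).$$
Again $\gamma_\vartheta\in\Gamma_*$ for small $\epsilon$. The energy estimate gives $\|\nabla(u_\vartheta-u_*)\|+\|a_\vartheta-a_*\|\lesssim\epsilon h^\beta$, so the Kullback–Leibler divergences are $O(\epsilon^2N)$. The conductivities are $c\epsilon h^\beta$-separated. With Step 1, this proves the second bound of Theorem 4.11.

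It remains to separate the $a_\vartheta$. For a unit vector $\mathbf p$, the field $\varphi\mathbf p$ is not a gradient on $(0,1)^d$. Otherwise $\varphi$ would be constant in the directions orthogonal to $\mathbf p$, and hence zero. Gradients form a closed subspace of $L^2$, so the distance from $\varphi\mathbf p$ to this subspace is bounded below uniformly in $\mathbf p$.

Take two distinct members of the family, distinguished by a prime. Scale the preceding bound to each cube on which they differ, and freeze $\nabla u_*$ there with error $O(h)$. This gives
$$\|(\rho-\rho')\nabla u_*+\nabla(u-u')\|\gtrsim\epsilon h^\beta .$$
Put $J=\gamma\nabla u$ and $J'=\gamma'\nabla u'$. The field in the last display differs from $(J-J')/\gamma_*$ by $O(\epsilon^2h^{2\beta})$ in $L^2$. Thus $\|J-J'\|\gtrsim\epsilon h^\beta$.

Finally, we pass from currents to their magnitudes by a variant of the argument in [10, Section 2]. With $W=|\nabla u||\nabla u'|-\nabla u\cdot\nabla u'\ge0$,
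$$|J-J'|^2=(a-a')^2+2\gamma\gamma'W,$$
$$0=\int_U(J-J')\cdot\nabla(u-u')=\int_U(a-a')(|\nabla u|-|\nabla u'|)+\int_U(\gamma+\gamma')W.$$
It follows that $\|J-J'\|^2\lesssim\epsilon h^\beta\|a-a'\|$, and so $\|a-a'\|\gtrsim\epsilon h^\beta$. This proves the first bound of Theorem 4.11. ∎
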